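# A SHORT PROOF THAT COLUMN ADEQUATE $Q_0$-MATRICES ARE COMPLETELY-$Q_0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murthy, Parthasarathy, and Sriparna [*SIAM J. Matrix Anal. Appl.*, 19 (1998), pp. 898–905] proved that a column adequate matrix (i) is in $Q_0$ exactly when all its principal submatrices are, and (ii) is in $Q$ exactly when all its principal submatrices are. We obtain both statements, under the original hypotheses, from one direct argument. The right-hand side of a principal subproblem is padded with powers of a large number, and a sparsest solution of the padded problem is shown to solve the subproblem. The proof is self-contained and needs nothing beyond Cramer's rule.

**Key words.** linear complementarity problem, column adequate matrices, completely-$Q_0$ matrices, principal submatrices

**AMS subject classification.** 90C33

## 1. Introduction.

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) $(q,A)$ asks for a vector $z$ satisfying

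$$z\ge 0,\qquad Az+q\ge 0,\qquad z^T(Az+q)=0. \tag{1.1}$$

A general reference is [5]. We write $F(q,A)$ for the set of vectors satisfying the two inequalities, and $S(q,A)$ for the set of solutions. The matrix $A$ is in $Q$ if $S(q,A)\neq\emptyset$ for all $q$. It is in $Q_0$ if this holds for all $q$ with $F(q,A)\ne\emptyset$. It is *completely-$Q$* (*completely-$Q_0$*) if every nonempty principal submatrix, $A$ included, is in $Q$ (in $Q_0$).

Greek letters $\alpha,\beta,\gamma$ denote subsets of $\{1,\dots,n\}$. The submatrix with rows in $\alpha$ and columns in $\beta$ is $A_{\alpha\beta}$, and $A_{\cdot\beta}$ consists of the full columns indexed by $\beta$. Subvectors, submatrices, and their inverses keep the original indices. The *support* of $z$ is $\{i:z_i\ne0\}$, and a solution is *sparsest* if no solution has fewer nonzero coordinates. When $\det A_{\beta\beta}\ne0$, the principal pivotal transform (PPT) of $A$ on $\beta$, partitioned by $\beta$ and its complement $\bar\beta$, is

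$$\wp_\beta(A)=\begin{bmatrix}A_{\beta\beta}^{-1}&-A_{\beta\beta}^{-1}A_{\beta\bar\beta}\\ A_{\bar\beta\beta}A_{\beta\beta}^{-1}&A_{\bar\beta\bar\beta}-A_{\bar\beta\beta}A_{\beta\beta}^{-1}A_{\beta\bar\beta}\end{bmatrix}.$$

Here $A_{\beta\beta}^{-1}$ means $(A_{\beta\beta})^{-1}$. The empty determinant is $1$, and $\wp_\emptyset(A)=A$. The class $P_0$ consists of the matrices with no negative principal minor.

Neither $Q$ nor $Q_0$ is closed under taking principal submatrices. Cottle [4] identified the completely-$Q$ matrices with the strictly semimonotone ones and asked for a description of the completely-$Q_0$ matrices. The main result of Murthy, Parthasarathy, and Sriparna [9, Theorem 2.8] is that both properties do pass to principal submatrices when $A$ is column adequate, a notion that goes back to Ingleton [6]. This article gives a simpler proof of that theorem. The separate results of [9] on fully copositive and INS-matrices are not considered.

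The proof in [9], the only one of the full theorem known to us, has four parts.

1. An induction shows that the hypotheses force $A\in P_0$.
2. Theorem 2.19 of Murthy and Parthasarathy [8] is invoked. As used in [9], it produces a PPT with a nonpositive column whenever deleting one index destroys the $Q_0$ property. A ratio of minors then gives a contradiction.
3. A second induction reaches the remaining principal submatrices.
4. For $Q$, an analogue of the theorem from [8] is needed, and the reader is asked to adapt its proof.

The statement about $Q$ can also be deduced from Cottle's characterization and the Aganagić–Cottle description of $P_0\cap Q$ [1], but that route depends on existence theorems for the LCP.

Our proof uses neither of these inductions, no theorem from [8], and no existence theorem. One explicit right-hand side, (2.2) below, treats a principal submatrix of any order, for $Q$ and $Q_0$ together.

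The ingredients have earlier sources. Lemma 2.4(a) is the usual passage to a basic solution; its validity under property (D) is noted in [9], with a reference to [8]. The ratio of minors in Lemma 2.4(b) is the one used in [9]. Taking the unwanted coordinates of $q$ large is a familiar device. As we recall, it also underlies the theorem from [8], and it appears in recent work on Stone's conjecture [2, 7]. Separating coordinates by powers of one parameter is borrowed from Charnes's perturbation method [3]. Our contribution is the direct argument that combines them.

Section 2 contains the proof, followed by its consequences and two examples.

## 2. Results on column adequate matrices.

The theorem is stated in [9] in terms of the following two classes.

**DEFINITION 2.1.** *A square matrix is in $\Lambda$ if none of its PPTs has a negative diagonal entry.*

**DEFINITION 2.2.** *A square matrix $A$ has property (D), written $A\in\mathcal D$, if the columns of $A_{\cdot\beta}$ are linearly dependent whenever $\det A_{\beta\beta}=0$. The matrices in $P_0\cap\mathcal D$ are called column adequate.*

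*Remark* 2.3. The $k$th diagonal entry of $\wp_\beta(A)$ is $\det A_{\gamma\gamma}/\det A_{\beta\beta}$. Here $\gamma=\beta\setminus\{k\}$ if $k\in\beta$, by Cramer's rule, and $\gamma=\beta\cup\{k\}$ otherwise, by block elimination. Thus $P_0\subseteq\Lambda$, and every column adequate matrix is in $\Lambda\cap\mathcal D$.

**LEMMA 2.4.** *Let $A\in\Lambda\cap\mathcal D$ and $\beta\neq\emptyset$.*

(a) *If $\beta$ is the support of a sparsest solution $z$ of $(q,A)$, then $A_{\beta\beta}$ is nonsingular and $z_\beta=-A_{\beta\beta}^{-1}q_\beta$.*

(b) *If $A_{\beta\beta}$ is nonsingular, then $A_{\beta\beta}^{-1}$ has positive diagonal entries.*

*Proof.* (a) By complementarity, $A_{\beta\beta}z_\beta+q_\beta=0$. Suppose $A_{\beta\beta}$ is singular. Then (D) gives a vector $u\neq0$ that vanishes outside $\beta$ and satisfies $Au=0$. We may assume that $u$ has a positive coordinate. Put $s=\min\{z_i/u_i:u_i>0\}$. The vector $z-su$ is nonnegative, its support is a proper subset of $\beta$, and $A(z-su)+q=Az+q$. It is therefore a sparser solution, a contradiction.

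(b) Let $k\in\beta$ and $\gamma=\beta\setminus\{k\}$. The columns of $A_{\cdot\beta}$ are independent, hence so are those of $A_{\cdot\gamma}$. By Cramer's rule and (D),

$$(A_{\beta\beta}^{-1})_{kk}=\frac{\det A_{\gamma\gamma}}{\det A_{\beta\beta}}\neq0. \tag{2.1}$$

This number is a diagonal entry of $\wp_\beta(A)$ and $A\in\Lambda$, so it is positive. ∎

**THEOREM 2.5** (Murthy, Parthasarathy, and Sriparna [9, Theorem 2.8]). *For $A\in\Lambda\cap\mathcal D$ the following hold.*

(a) *$A$ is in $Q_0$ if and only if it is completely-$Q_0$.*

(b) *$A$ is in $Q$ if and only if it is completely-$Q$.*

*Proof.* The "if" parts hold by definition. For the converses, fix $\alpha\ne\emptyset$ and a vector $p$ indexed by $\alpha$. Assume either that $A\in Q$, or that $A\in Q_0$ and there is an $x\in F(p,A_{\alpha\alpha})$. We must solve $(p,A_{\alpha\alpha})$. Define $q=q(t)\in\mathbb R^n$ by

$$q_i=p_i\quad(i\in\alpha),\qquad q_i=t^{\,i}\quad(i\notin\alpha). \tag{2.2}$$

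For all large $t$, the problem $(q,A)$ has a solution. This is immediate if $A\in Q$. In the other case it holds because $x$, extended by zeros, lies in $F(q,A)$ for all large $t$.

Consider any $\beta\not\subseteq\alpha$ with $A_{\beta\beta}$ nonsingular, and let $k$ be the largest element of $\beta\setminus\alpha$. Then $(A_{\beta\beta}^{-1}q_\beta)_k$ is a polynomial in $t$ with leading term $(A_{\beta\beta}^{-1})_{kk}\,t^k$. By Lemma 2.4(b),

$$(A_{\beta\beta}^{-1}q_\beta)_k>0 \tag{2.3}$$

for all large $t$. There are finitely many such $\beta$, so we can fix $t$ for which $(q,A)$ has a solution and (2.3) holds for all of them.

Let $z$ be a sparsest solution of $(q,A)$, and let $\beta$ be its support. If $\beta\not\subseteq\alpha$, then Lemma 2.4(a) and (2.3) give $z_k<0$, which is impossible. So $z$ vanishes outside $\alpha$. Consequently $A_{\alpha\alpha}z_\alpha+p=(Az+q)_\alpha$, and $z_\alpha\in S(p,A_{\alpha\alpha})$. ∎

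By Remark 2.3, the theorem contains the statement made in the abstract.

**COROLLARY 2.6.** *Every column adequate $Q_0$-matrix is completely-$Q_0$, and every column adequate $Q$-matrix is completely-$Q$.*

The inclusion $\Lambda\cap\mathcal D\subseteq P_0$, with which the original proof begins, was not used above. It too follows from the lemma.

**COROLLARY 2.7** ([9, Theorem 2.5 and Corollary 2.6]). *A square matrix is in $\Lambda\cap\mathcal D$ if and only if it is column adequate.*

*Proof.* One direction is Remark 2.3. Let $A\in\Lambda\cap\mathcal D$. The ratio (2.1) is positive, so deleting an index from a nonzero principal minor leaves a nonzero minor of the same sign. Deleting all indices leaves $1$. Hence every nonzero principal minor is positive. ∎

Neither hypothesis on $A$ can be omitted from Theorem 2.5(b).

*Example* 2.8. Let

$$B=\begin{bmatrix}-1&2\\2&-1\end{bmatrix},\qquad C=\begin{bmatrix}1&-1\\1&0\end{bmatrix}.$$

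No principal minor of $B$ vanishes, so $B\in\mathcal D$, while $C\in P_0\subseteq\Lambda$. The problem $(q,B)$ is solvable for $q$ in the complementary cones generated by the pairs

$$\{(1,-2),(0,1)\},\qquad \{(1,0),(-2,1)\},\qquad \{(1,-2),(-2,1)\}.$$

Likewise, $(q,C)$ is solvable for $q$ in the cones generated by

$$\{(1,0),(0,1)\},\qquad \{(-1,-1),(0,1)\},\qquad \{(-1,-1),(1,0)\}.$$

Each family covers the plane, so $B,C\in Q$. Their principal submatrices $[-1]$ and $[0]$ are not in $Q$. In both cases the conclusion of Lemma 2.4(b) fails, since $(B^{-1}_{\{1\}\{1\}})_{11}=-1$ and $(C^{-1})_{11}=0$.
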